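\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.54cm,bottom=2.54cm,left=3.0cm,right=3.0cm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\given}{\,|\,}

\title{\textbf{Backward Drift and the Optimal Rate of Hidden-State
Convergence in Recurrent Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

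\begin{document}
\maketitle

\begin{abstract}
The hidden state of a contractive recurrent network converges when its
backward drift is summable. Chang (2026) stated that a drift of order
$\alpha^t$ gives an $L^1$ error of order $\alpha^t$, and asked for explicit
non-asymptotic rates. We show that the stated rate fails and determine the
best possible one. Write $T(z)=1/\log(1/z)$. For bounded networks with
contraction factor $\rho$, drift $O(\alpha^t)$ and input $\phi$-mixing
coefficients $O(\kappa^k)$, the worst-case error at time $t$ is
$\exp\{-(1+o(1))\,t/T_*\}$, where
\[
  T_*=T(\rho)+\max\{T(\alpha),\,T(\rho),\,T(\kappa)\}.
\]
This is strictly slower than each of the three given rates. For independent
inputs we find the worst-case error for every drift profile, up to absolute
constants, and a single ReLU unit attains it at all times. The tail sum of
the drift has the right order for the profile $\exp(-t^\eta)$ exactly when
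$\eta\le1/2$. Finally, with independent inputs and total drift $D$, the
expected number of increments larger than $\delta$ is
$O(D/(\delta\sqrt{1-\rho}))$. This order is optimal, and the path length may
nevertheless be infinite. None of the upper bounds depends on the hidden
dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent neural network summarises its inputs $x_1,x_2,\ldots$ in a hidden
state $h_t=f(h_{t-1},x_t)\in\R^p$. \citet{chang} proposed to study this state
in reverse time, through the \emph{backward drift}
$r_t=\E[h_t\given h_{t+1},h_{t+2},\ldots]-h_{t+1}$. If
$\sum_t\E\norm{r_t}<\infty$, the states form a quasi-reverse-martingale and
converge to a limit $h_\infty$. The drift can be estimated from hidden
trajectories with a learned backward projector, and related quantities have
been used for stopping and monitoring \citep{changb,foo}. Any use at a finite
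time raises a quantitative question: \emph{how close to its limit must a
hidden state with small backward drift be?} Corollary~3.4 of \citet{chang}
states that a geometrically decaying drift gives an error bounded by its tail
sum. Section~5 of that paper lists explicit non-asymptotic rates as an open
problem.

The usual tools do not answer the question. Quasi-martingale theory
\citep{rao} gives convergence without a rate. Contraction
\citep{diaconis,jaeger} controls the distance between two trajectories fed
with the same inputs, but not the distance from one trajectory to its limit.
Moment and deviation inequalities for contracting chains
\citep{dedecker,alquier} are expressed through the size of the innovations,
whereas a network can receive fresh noise at every step and still have zero
drift.

The answer rests on the following mechanism. Suppose the state carries a
deviation of size one with a small probability $\varepsilon$. Contraction
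multiplies the size by $\rho$ at each step. Suitable fresh inputs multiply the
probability by about $1/\rho$ and create no drift. The $L^1$ error then stays
of order $\varepsilon$ for $\log(1/\varepsilon)/\log(1/\rho)$ steps. This
delay comes on top of the time for which the drift, or the memory of the
inputs, can supply such a deviation. Two time constants therefore add.

There are three main results. Theorem~\ref{thm:rate} gives the optimal
exponent under geometric drift and exponential $\phi$-mixing.
Theorem~\ref{thm:profile} gives the worst-case error, up to absolute
constants, for independent inputs and an arbitrary drift profile. Together
they replace Corollary~3.4 of \citet{chang}, which is false as stated
(Remark~\ref{rem:false}), and answer the open problem.
Theorem~\ref{thm:stop} gives the optimal order of the mean of the stopping
time used in that paper, where only almost-sure finiteness was shown. It also
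shows that the finite-path-length hypothesis behind the stability tubes there
does not follow from the other assumptions.

Section~\ref{sec:framework} fixes the setting and Section~\ref{sec:theory}
states the results. The lower bounds are proved by explicit constructions in
Section~\ref{sec:examples}. Section~\ref{sec:discussion} covers related work
and remaining questions. The upper bounds are proved in the Appendix.

\section{Contractive Networks and Backward Drift}
\label{sec:framework}

\subsection{Definitions and basic facts}

Throughout, $\norm{\cdot}$ is the Euclidean norm and $0<\rho<1$.

\begin{definition}[Network and drift]
A \emph{$\rho$-contractive network} is a sequence of integrable random vectors
$h_0=0$, $h_t=f(h_{t-1},x_t)\in\R^p$. The inputs $x_t$ take values in a Borel
subset of a Euclidean space, $f$ is Borel, and
\[
  \norm{f(h,x)-f(h',x)}\le\rho\norm{h-h'}\qquad\text{for all }h,h',x.
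\]
With $\F_t=\sigma(h_s:s\ge t)$, put
\[
  r_t=\E[h_t\given\F_{t+1}]-h_{t+1},\qquad D=\sum_{t\ge0}\E\norm{r_t},
  \qquad m_t=\E h_t,\qquad \bar h_t=h_t-m_t .
\]
\end{definition}

The inputs need not be identically distributed. A time-dependent cell is
covered by appending $t$ to $x_t$. Our $r_t$ is the ideal drift, written
$\rho_t$ by \citet{chang}, and we include the initial term $r_0=-h_1$.

\begin{lemma}[Basic facts]
\label{lem:basic}
Suppose $D<\infty$.
\begin{enumerate}[label=(\roman*)]
\item For $u\le t$ and every bounded $\F_t$-measurable vector $\psi$,
\begin{equation}
  \E\ip{h_t-h_u}{\psi}=-\sum_{s=u}^{t-1}\E\ip{r_s}{\psi}.
  \label{eq:dual}
\end{equation}
In particular $\E\norm{h_t}\le D$.
\item $h_t\to h_\infty$ almost surely and in $L^1$. If
$\E\norm{\bar h_t}\to0$, then $h_\infty=\lim m_t$ and
$\E\norm{h_t-h_\infty}\le\E\norm{\bar h_t}+\sum_{s\ge t}\E\norm{r_s}$.
\item If $(h_t)$ is a Markov chain, as it is for independent inputs, then
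$r_t=\E[h_t\given h_{t+1}]-h_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tower property gives $\E[h_s-h_{s+1}\given\F_t]=\E[r_s\given\F_t]$ for
$s<t$, and (i) follows. With $\xi=\sum_{s\ge0}r_s$ it also gives
$h_t=-\E[\xi\given\F_t]+\sum_{s\ge t}r_s$. The first term is a reverse
martingale and the second tends to zero almost surely and in $L^1$. Since
$m_s-m_{s+1}=\E r_s$, (ii) follows. Part (iii) holds because the past and
future of a Markov chain are conditionally independent given the present.
\end{proof}

Input dependence is measured by
\[
  \phi(k)=\sup\bigl\{|\P(B\given A)-\P(B)|\bigr\},\qquad k\ge1,
\]
the supremum being over $t\ge1$, $A\in\sigma(x_s:s\le t)$ with $\P(A)>0$, and
$B\in\sigma(x_s:s\ge t+k)$. We use the covariance inequality of
\citet{ibragimov}. Its usual proof, recalled here, involves no dimension
factor.

\begin{lemma}[Ibragimov's inequality]
\label{lem:ibr}
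Let $1<q<\infty$ and $1/q+1/q'=1$. Let $X\in L^q$ be a centred vector
determined by $(x_s)_{s\le t}$, and let $Y\in L^{q'}$ be a vector determined
by $(x_s)_{s\ge t+k}$. Then
$|\E\ip XY|\le2\phi(k)^{1/q}\norm X_{L^q}\norm Y_{L^{q'}}$.
\end{lemma}

\begin{proof}
Let $\mu=\P_{(X,Y)}-\P_X\otimes\P_Y$. The conditional law of $Y$ given $X$
differs from $\P_Y$ by at most $2\phi(k)$ in total variation norm, almost
surely. The marginals of $|\mu|$ are therefore at most $2\phi(k)\P_X$ and
$2\P_Y$. Apply H\"older's inequality to $\int\norm x\norm y\,d|\mu|$.
\end{proof}

\subsection{The stationary case is degenerate}

The next observation explains why non-stationary inputs must be allowed. It
uses the standard backward iteration \citep{diaconis}.

\begin{proposition}[Stationary inputs]
\label{prop:stationary}
If $(x_t)$ is strictly stationary and $h_t\to h_\infty$ in probability, then
almost surely $f(h_\infty,x_t)=h_\infty$ and
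$\norm{h_t-h_\infty}\le\rho^t\norm{h_\infty}$ for all $t\ge1$.
\end{proposition}

\begin{proof}
Extend the inputs to negative times. The trajectories started from $0$ at
times $-n$ and $-n-1$ differ at time $t$ by at most
$\rho^{t+n}\norm{f(0,x_{-n})}$, which is almost surely summable in $n$. They
thus converge to a stationary solution $\tilde h_t$ of the recursion, and
$\norm{h_t-\tilde h_t}\le\rho^t\norm{\tilde h_0}$. The stationary sequence
$\tilde h_{t+1}-\tilde h_t$ tends to zero in probability, so it vanishes.
Hence $\tilde h_t=h_\infty$ for all $t$.
\end{proof}

For an Elman network $f(h,x)=\tanh(W_hh+W_xx+b)$, the conclusion forces
$W_xx_t$ to be constant in time.

\section{Optimal Rates and Stopping Times}
\label{sec:theory}

\subsection{Geometric drift and mixing inputs}

\begin{assumption}[Geometric regime]
\label{ass:geo}
For constants $K\ge1$ and $\alpha,\kappa\in[0,1)$, and all $t\ge0$ and $k\ge1$,
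\[
  \norm{h_t}\le1\ \text{a.s.},\qquad \E\norm{r_t}\le K\alpha^t,\qquad
  \phi(k)\le K\kappa^k .
\]
\end{assumption}

Here $0^0=1$, so $\alpha=0$ means that $(h_t)_{t\ge1}$ is an exact reverse
martingale. The value $\kappa=0$ means independent inputs. Any other bound on
the states can be rescaled to one. Put
\[
  T(z)=\frac1{\log(1/z)},\qquad \beta=\max\{\alpha,\rho,\kappa\},\qquad
  T_*=T(\rho)+T(\beta).
\]

\begin{theorem}[Optimal exponent]
\label{thm:rate}
Let $\mathcal E_t$ be the supremum of $\E\norm{h_t-h_\infty}$ over all
$\rho$-contractive networks, of any dimension, that satisfy
Assumption~\ref{ass:geo}. There is a constant $C=C(\beta,K)$ such that for
every $t\ge1$,
\[
  \tfrac12\sqrt{1-\rho}\;e^{-t/T_*}\;\le\;\mathcal E_t\;\le\;
  C\exp\bigl(-t/T_*+C\sqrt{t\log t}\,\bigr).
\]
The lower bound holds already for a single gated unit whose state is a Markov
chain.
\end{theorem}

\begin{proof}
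See Section~\ref{sec:gated} for the lower bound and Appendix~\ref{app:rate}
for the upper bound. The latter is proved in $L^q$, with $q\in(1,2]$ chosen so
that $\rho^{q-1}=\beta$. For this $q$, the contributions of drift, contraction
and mixing to $\E\norm{\bar h_t}^q$ all decay at rate $\beta$ or faster.
\end{proof}

Always $T_*\ge2T(\rho)$. Thus even zero drift and independent inputs guarantee
only the rate $\rho^{t/2}$, and reducing $\alpha$ below $\max\{\rho,\kappa\}$
does not improve the exponent. The upper bound does not need the backward
Markov sufficiency assumed by \citet{chang}.

\subsection{Arbitrary drift profiles}

\begin{assumption}[Drift profile]
\label{ass:profile}
The inputs are independent. For given numbers $d_t\ge0$ with
$\sum_{t\ge0}d_t\le1$,
\[
  \E\bigl[\norm{r_t}\max\{1,\norm{h_{t+1}}\}\bigr]\le d_t,\qquad t\ge0 .
\]
\end{assumption}

For states in the unit ball this says $\E\norm{r_t}\le d_t$. The weight allows
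unbounded activations as well. Define
\[
  \Gamma_t=\sum_{s\ge t}d_s,\qquad
  F_t(\lambda)=\sum_{s<t}d_s\min\Bigl\{1,\frac{\rho^{\,t-1-s}}{\lambda}\Bigr\}.
\]
The function $F_t$ is continuous and non-increasing on $(0,\infty)$. Let
$\Lambda_t$ be the unique solution of $F_t(\lambda)=\lambda$, with
$\Lambda_t=0$ if $F_t\equiv0$. The tail sum $\Gamma_t$ measures the drift
still to come, and $\Lambda_t$ measures the effect of past drift.

\begin{theorem}[Worst-case error for every profile]
\label{thm:profile}
Fix $\rho$ and $(d_t)$.
\begin{enumerate}[label=(\roman*)]
\item Every $\rho$-contractive network satisfying
Assumption~\ref{ass:profile} has
\[
  \E\norm{h_t-h_\infty}\le\tfrac94\Lambda_t+\Gamma_t\qquad\text{for all }t\ge1.
\]
\item There are independent inputs for which the scalar Elman network
$h_t=\mathrm{ReLU}(\rho h_{t-1}+x_t)$ satisfies Assumption~\ref{ass:profile},
is bounded in $L^2$, and has
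\[
  \E|h_t-h_\infty|\ge\tfrac1{14}(\Lambda_t+\Gamma_t)\qquad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:profile} for (i) and Section~\ref{sec:poisson} for (ii).
\end{proof}

\begin{corollary}[Two families of profiles]
\label{cor:profiles}
Let $c>0$ be such that the profile below has sum at most one. Up to factors
bounded away from $0$ and $\infty$ as $t\to\infty$, the worst-case error under
Assumption~\ref{ass:profile} is as follows.
\begin{enumerate}[label=(\roman*)]
\item For $d_t=c\alpha^t$ it is $e^{-t/T_*}$ (with $\kappa=0$) if
$\alpha\ne\rho$, and $\sqrt t\,\rho^{t/2}$ if $\alpha=\rho$.
\item For $d_t=c\exp(-t^\eta)$ with $0<\eta<1$ it is
$\Gamma_t\exp\{(\eta T(\rho)+o(1))\,t^{2\eta-1}\}$. It is therefore
$O(\Gamma_t)$ if and only if $\eta\le1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

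\begin{remark}[The rate stated by Chang]
\label{rem:false}
Corollary~3.4 of \citet{chang} asserts an error $O(\alpha^t)$ for uniformly
integrable states with drift $O(\alpha^t)$, under Assumptions~3.1--3.4 of that
paper. The network in Theorem~\ref{thm:profile}(ii) meets those assumptions:
it is Markov, and the identity is a backward projector with summable error.
With $d_t=(1-\alpha)\alpha^t$ it contradicts the assertion for every
$\alpha,\rho\in(0,1)$, because $T_*>T(\alpha)$. The proof there replaces
$\E|U_t-U_\infty|$ by $\E[U_t-U_\infty]$ for a process $U$ that is monotone
only in mean. The convergence of $h_t$ is not affected.

The assertion also fails for i.i.d.\ inputs. Let $\epsilon=\rho/2$, and let
$x_t=(s_t,s_t')$ be a pair of independent signs with means $\epsilon$ and $0$.
On $\R^2$ take
$f(h,(s,s'))=\bigl(1,\ \epsilon sh^{(2)}+\epsilon s'(1-h^{(1)})\bigr)$.
For $t\ge1$ we have $h^{(2)}_{t+1}=\epsilon s_{t+1}h^{(2)}_t$, and $s_{t+1}$
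is independent of $h_{t+1}$ by symmetry. Hence $r_t=0$ for $t\ge1$, while
$\norm{h_t-h_\infty}=\epsilon^t$.
\end{remark}

\subsection{Stopping times and stability tubes}

\citet{chang} stops at $\tau_\delta=\inf\{t\ge1:\norm{h_{t+1}-h_t}\le\delta\}$
and encloses $h_\infty$ in a ball of radius
$R_t=\sum_{s\ge t}\norm{h_{s+1}-h_s}$ about $h_t$, assuming $R_1<\infty$. Let
\[
  \mathcal N_\delta=\#\{t\ge1:\norm{h_{t+1}-h_t}>\delta\},
\]
so that $\tau_\delta\le1+\mathcal N_\delta$.

\begin{theorem}[Optimal stopping-time bound]
\label{thm:stop}
Let $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\ell$ be a positive integer with $\rho^\ell\le1/16$ and
$\phi(\ell)\le1/8$. Every $\rho$-contractive network satisfies
$\E\mathcal N_\delta\le64\sqrt\ell\,D/\delta$. In particular, for independent
inputs,
\[
  \E\tau_\delta\le1+\frac{128\,D}{\delta\sqrt{1-\rho}} .
\]
\item For every integer $n\ge1/(1-\rho)$ there is a linear $\rho$-contractive
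network with independent inputs, $D\le3n\delta\sqrt{1-\rho}$ and
$\E\tau_\delta\ge n/2$.
\item There is a scalar $\rho$-contractive network with independent inputs,
$|h_t|\le1$ and $D<\infty$, for which $R_t=\infty$ almost surely for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stop} for (i) and Section~\ref{sec:stopex} for (ii) and
(iii).
\end{proof}

Part (i) requires no bound on the states. For comparison, orthogonality of
increments gives only $\E\mathcal N_\delta=O(\delta^{-2})$ for a bounded
reverse martingale.

\section{Extremal Networks}
\label{sec:examples}

We use twice the following consequence of H\"older's inequality:
\begin{equation}
  \E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}.
  \label{eq:holder}
\end{equation}
All states in this section are Markov chains, so
Lemma~\ref{lem:basic}(iii) applies.

\subsection{A gated unit: the lower bound in Theorem~\ref{thm:rate}}
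\label{sec:gated}

Consider the cell
\begin{equation}
  f(h,(z,y))=(1-z)h+zy,\qquad z\in[1-\rho,1],\quad y\in[-1,1].
  \label{eq:gate}
\end{equation}
This is the gated update of \citet{cho} with gate and candidate read from the
input. It is $\rho$-contractive and preserves $[-1,1]$. The input $(1,y)$
resets the state to $y$, and the input $(1-\rho,0)$ multiplies it by $\rho$.

\begin{lemma}[Relay]
\label{lem:relay}
Suppose $h_u$ is symmetric on $\{-1,0,1\}$ with $\P(h_u\ne0)=\pi_0>0$. The
inputs after time $u$ can be chosen, independent of each other and of the
earlier inputs, so that for all $k\ge0$ the state $h_{u+k}$ is symmetric on
$\{-\rho^k,0,\rho^k\}$ and
\[
  r_{u+k}=0,\qquad \E|h_{u+k}|\ge\tfrac12\min\{\rho^k,\pi_0\}.
\]
\end{lemma}

\begin{proof}
Define $\pi_{k+1}=\pi_k/(\rho+(1-\rho)\pi_k)$ and
$\theta_k=(1-\rho)\pi_{k+1}$. Then
\[
  (1-\theta_k)\pi_k=\rho\pi_{k+1},\qquad
  \pi_k^{-1}-1=\rho^k(\pi_0^{-1}-1).
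\]
At time $u+k+1$, multiply the state by $\rho$ with probability $1-\theta_k$.
Otherwise reset it to $\pm\rho^{k+1}$ with a fair sign. Since
$(1-\theta_k)\pi_k+\theta_k=\pi_{k+1}$, induction shows that $h_{u+k}$ is
symmetric on the stated set and is non-zero with probability $\pi_k$.

Let $A=\{h_{u+k+1}=\rho^{k+1}\}$. The reset is independent of the centred
variable $h_{u+k}$, so
\[
  \E[h_{u+k}\mathbf 1_A]=\tfrac12\rho^k(1-\theta_k)\pi_k
  =\tfrac12\rho^{k+1}\pi_{k+1}=\rho^{k+1}\P(A).
\]
The negative value is treated symmetrically, and $h_{u+k+1}=0$ forces
$h_{u+k}=0$. Thus $r_{u+k}=0$. Finally,
$\E|h_{u+k}|=\rho^k\pi_k=(\rho^{-k}+\pi_0^{-1}-1)^{-1}$.
\end{proof}

Fix $t\ge1$ and put $u=\lceil tT(\beta)/T_*\rceil$. Then $1\le u\le t$,
$u-1\le tT(\beta)/T_*$ and $t-u\le tT(\rho)/T_*$. A relay started at time $u$
with $\pi_0=\beta^{u-1}$ has $h_\infty=0$ and
\begin{equation}
  \E|h_t-h_\infty|\ge\tfrac12\min\{\rho^{t-u},\beta^{u-1}\}
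  \ge\tfrac12e^{-t/T_*}.
  \label{eq:relay}
\end{equation}
The first two cases below supply such a starting state.

\paragraph{Case 1: $\beta=\alpha$.}
Keep the state at $0$ before time $u$. At time $u$, reset it to a fair sign
with probability $\alpha^{u-1}$ and to $0$ otherwise. Then run the relay. The
inputs are independent. The only non-zero drift is $r_{u-1}=-h_u$, and
$\E|r_{u-1}|=\alpha^{u-1}$. So Assumption~\ref{ass:geo} and~\eqref{eq:relay}
both hold.

\paragraph{Case 2: $\beta=\kappa$.}
Let $y_1$ be a fair sign and $y_{s+1}=\zeta_{s+1}y_s$, where the $\zeta_s$ are
independent Bernoulli$(\kappa)$ variables. Use the inputs $x_s=(1,y_s)$ for
$s\le u$, and then run the relay. Here $\pi_0=\kappa^{u-1}$, so
\eqref{eq:relay} holds. Symmetry gives $\E[y_s\given y_{s+1}]=y_{s+1}$, so
$r_s=0$ for all $s\ge1$.

It remains to bound $\phi(k)$. Let $A$ depend on the inputs up to time $s$ and
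$B$ on those from time $s+k$. If $s+k>u$, these events are independent.
Otherwise let $G=\{\zeta_{s+1}=\cdots=\zeta_{s+k}=1\}$. Off $G$ we have
$y_{s+k}=\cdots=y_u=0$, so both $G$ and $B\setminus G$ are independent of $A$.
Hence $|\P(B\given A)-\P(B)|\le\P(G)=\kappa^k$.

\paragraph{Case 3: $\beta=\rho$.}
Put $n_1=1$ and $n_{s+1}=\lceil n_s/\rho\rceil$. Let $h_s$ be the mean of the
first $n_s$ terms of a sequence of independent fair signs. This is
\eqref{eq:gate} with $z_1=1$, $z_{s+1}=1-n_s/n_{s+1}$, and $y_s$ equal to the
mean of the signs added at step $s$. The inputs are independent, $r_s=0$ for
$s\ge1$ by exchangeability, and $h_\infty=0$. Since
$n_t\le\rho^{-t}/(1-\rho)$, inequality~\eqref{eq:holder} gives
\[
  \E|h_t|\ge(3n_t)^{-1/2}\ge\tfrac12\sqrt{1-\rho}\,\rho^{t/2}
  =\tfrac12\sqrt{1-\rho}\,e^{-t/T_*}.
\]
This completes the proof of the lower bound. \qed

\subsection{A ReLU unit: proof of Theorem~\ref{thm:profile}(ii)}
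\label{sec:poisson}

Let $P_0,P_1,\ldots$ be independent unit-rate Poisson processes. Put
$c_s=d_s/2$ and $v_{s,t}=\rho^{t-1-s}$, and define
\[
  M_{s,t}=v_{s,t}\,P_s(c_s/v_{s,t})\quad(s<t),\qquad h_t=\sum_{s<t}M_{s,t}.
\]
The variables $x_t=h_t-\rho h_{t-1}$ are non-negative and are built from
disjoint Poisson increments. They are therefore independent, and
$h_t=\mathrm{ReLU}(\rho h_{t-1}+x_t)$. The $j$-th cumulant of $M_{s,t}$ is
$c_sv_{s,t}^{j-1}$. In particular the mean and variance of $h_t$ are at most
$1/2$.

\paragraph{The drift.}
Condition on all $M_{s,w}$ with $w\ge t+1$ and $s<w$. These variables generate
a $\sigma$-field containing $\F_{t+1}$. For $s<t$, the count
$P_s(c_s/v_{s,t})$ is then binomial with $P_s(c_s/v_{s,t+1})$ trials and
success probability $\rho$. So $M_{s,t}$ has conditional mean $M_{s,t+1}$, and
$r_t=-\E[P_t(c_t)\given\F_{t+1}]$. Since $h_{t+1}\ge1$ whenever
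$P_t(c_t)\ne0$,
\[
  \E\bigl[|r_t|\max\{1,h_{t+1}\}\bigr]=\E[P_t(c_t)h_{t+1}]
  =c_t(1+m_{t+1})\le d_t .
\]
Thus Assumption~\ref{ass:profile} holds. The variance of $h_t$ tends to zero,
so $h_\infty=\sum_sc_s$ and
$\E|h_t-h_\infty|\ge h_\infty-m_t=\Gamma_t/2$.

\paragraph{The fluctuation.}
Fix $t$ with $\lambda=\Lambda_t>0$. Write $h_t=X+Y$, where $X$ collects the
terms with $v_{s,t}>\lambda$. Put $\mu=\E X$ and $V=\operatorname{Var}Y$. Then
\[
  \mu+V/\lambda=F_t(\lambda)/2=\lambda/2 .
\]
A non-zero value of $X$ exceeds $\lambda$, so
$\P(X\ne0)\le\mu/\lambda\le1/2$. Hence $\E|X-\mu|=2\E(\mu-X)_+\ge\mu$. The
fourth central moment of $Y$ is at most $3V^2+\lambda^2V\le4\lambda^2V$, so
\eqref{eq:holder} gives $\E|Y-\E Y|\ge V/(2\lambda)$. As $X$ and $Y$ are
independent, Jensen's inequality yields
\[
  \E|\bar h_t|\ge\max\{\mu,\,V/(2\lambda)\}\ge\tfrac13(\mu+V/\lambda)=\lambda/6 .
\]
Because $h_\infty$ is constant, $\E|\bar h_t|\le2\E|h_t-h_\infty|$. Therefore
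\[
  \E|h_t-h_\infty|\ge\max\{\Lambda_t/12,\ \Gamma_t/2\}
  \ge(\Lambda_t+\Gamma_t)/14,
\]
as claimed. \qed

\subsection{Slow stopping and infinite path length}
\label{sec:stopex}

\paragraph{Proof of Theorem~\ref{thm:stop}(ii).}
Put $\sigma=\delta/\sqrt{1-\rho}$ and $h_t=\rho h_{t-1}+x_t$ in $\R^p$. Take
independent inputs with $x_1\sim N(0,\sigma^2I/p)$,
$x_t\sim N(0,(1-\rho^2)\sigma^2I/p)$ for $2\le t\le n$, and $x_t=0$ for $t>n$.
Then $h_t\sim N(0,\sigma^2I/p)$ for $1\le t\le n$. The drift is
$r_t=-(1-\rho)h_{t+1}$ for $1\le t<n$ and $r_t=(1-\rho)h_t$ for $t\ge n$. Hence
\[
  D\le\sigma\{2+n(1-\rho)\}\le3n\delta\sqrt{1-\rho}.
\]
For $1\le t<n$ the increment $h_{t+1}-h_t$ has law $N(0,2\delta^2I/p)$. Its
norm tends to $\sqrt2\,\delta$ in probability as $p\to\infty$. For large $p$
we thus have $\P(\tau_\delta\ge n)\ge1/2$. \qed

\paragraph{Proof of Theorem~\ref{thm:stop}(iii).}
Run the cell~\eqref{eq:gate} in consecutive independent blocks, indexed by
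$i\ge3$. Put $\varepsilon_i=1/(i\log^2i)$ and
$L_i=\lfloor T(\rho)\log(1/\varepsilon_i)\rfloor$. Block $i$ opens at time
$u_i$ with a reset, to a fair sign with probability $\varepsilon_i$ and to $0$
otherwise. It continues with $L_i$ relay steps. All states are centred, so the
drift at an opening reset is $-h_{u_i}$. There is no other drift, and
$D=\sum_i\varepsilon_i<\infty$.

Within a relay, $|h_{s+1}-h_s|\ge(1-\rho)|h_s|$. The path length in block $i$
is thus at least $U_i=(1-\rho)\sum_{k<L_i}|h_{u_i+k}|$. The $U_i$ are
independent and lie in $[0,1]$. Lemma~\ref{lem:relay} gives
$\E U_i\ge(1-\rho)L_i\varepsilon_i/2$, which is of order $1/(i\log i)$. So
$\sum_i\E U_i=\infty$, and $\sum_iU_i=\infty$ almost surely by the
three-series theorem and the zero-one law. \qed

\section{Discussion}
\label{sec:discussion}

Small current drift does not certify that a hidden state is near its limit.
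The error also depends on drift incurred earlier, through $\Lambda_t$.
Theorem~\ref{thm:profile} shows that, in its class, no bound based on $\rho$
and the drift profile alone can improve on $\Lambda_t+\Gamma_t$ by more than an
absolute constant. We know of no earlier valid rate in terms of these
quantities.

The examples have classical ancestors. Sample means and normalised Poisson
processes are textbook reverse martingales, and the running mean is the
motivating example of \citet{chang}. Case~3 samples it along a geometric
sequence to obtain a uniform contraction. Read backwards, the relay is a
martingale that either grows by the factor $1/\rho$ or collapses, like the
bubble of \citet{blanchard}. The closest analogue in time series is the
heavy-tailed autoregression. Its reverse-time regression was studied by
\citet{cambanis}, and \citet{gourieroux} exhibit a unit root in that
regression in the Cauchy case. This phenomenon suggested the relay, which is a
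bounded and transient version of it. Among the tools for the upper bounds,
approximating a function of a mixing sequence by functions of its recent terms
is standard \citep{ibragimov}, and Appendix~\ref{app:stop} uses the loss of
\citet{huber}.

Three questions remain.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item \emph{The tanh activation.} The upper bounds cover contractive tanh
networks, but our extremal networks are gated, ReLU or linear. We have not
shown that tanh networks attain $T_*$.
\item \emph{Lower-order factors.} For independent inputs,
Corollary~\ref{cor:profiles} leaves at most a factor $\sqrt t$. For dependent
inputs we do not know whether the factor $\exp(C\sqrt{t\log t})$ can be
replaced by a power of $t$.
\item \emph{Weaker mixing.} The power $\phi^{1/q}$ in Lemma~\ref{lem:ibr} is
essential to our proof. The optimal exponent under strong mixing or absolute
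regularity is open.
\end{enumerate}

\appendix
\section{Proofs of the Upper Bounds}

To \emph{restart} the network at time $v$ from a deterministic point $a$ means
to replace $h_v$ by $a$ and keep the later inputs. The resulting state at time
$t\ge v$ is a function of $x_{v+1},\ldots,x_t$. It lies within
$\rho^{t-v}\norm{h_v-a}$ of $h_t$.

\subsection{Proof of the upper bound in Theorem~\ref{thm:rate}}
\label{app:rate}

Put $q=1+T(\rho)/T(\beta)\in(1,2]$ and $q'=q/(q-1)$. Then
\[
  \rho^{q-1}=\beta,\qquad \beta^{t/q}=e^{-t/T_*}.
\]
Write $N_t=\norm{\bar h_t}_{L^q}\le2$.

\paragraph{Step 1: The test function.}
Let $\chi(y)=\norm y^{q-2}y$, with $\chi(0)=0$. If $y\ne w$ and
$\norm y\ge\norm w$, then
\begin{align}
  \norm{\chi(y)-\chi(w)}
  &\le\norm y^{q-2}\norm{y-w}+\bigl(\norm w^{q-1}-\norm y^{q-2}\norm w\bigr)
  \notag\\
  &\le2\norm y^{q-2}\norm{y-w}\;\le\;4\norm{y-w}^{q-1}.
  \label{eq:chi}
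\end{align}
The second inequality uses $\norm w^{q-1}\le\norm y^{q-1}$, and the third uses
$\norm y\ge\norm{y-w}/2$.

Fix $t\ge k\ge1$ and put $u=t-k$ and $\psi=\chi(\bar h_t)$. Then
$\norm\psi\le2$ and $N_t^q=\E\ip{\bar h_t}\psi$. Applying~\eqref{eq:dual} to
$\psi-\E\psi$ gives
\begin{equation}
  N_t^q\le4Kk\beta^u+\E\ip{\bar h_u}{\psi}.
  \label{eq:step1}
\end{equation}

\paragraph{Step 2: Restarting at each intermediate time.}
For $u\le v\le t$, let $h_t^{[v]}$ be the state at time $t$ after a restart at
time $v$ from $m_v$. Put $\psi_v=\chi(h_t^{[v]}-m_t)$. Then $\psi_t=0$, and
\eqref{eq:chi} gives
\[
  e_v:=\norm{\psi-\psi_v}_{L^{q'}}\le4\beta^{t-v}N_v^{q-1}.
\]
Decompose $\psi=(\psi-\psi_u)+\sum_{v=u+1}^t(\psi_{v-1}-\psi_v)$. The term
with index $v$ depends only on $x_v,\ldots,x_t$. Apply H\"older's inequality
to the first term and Lemma~\ref{lem:ibr} to the others:
\begin{align*}
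  \E\ip{\bar h_u}\psi
  &\le N_ue_u+2N_u\sum_{v=u+1}^t\phi(v-u)^{1/q}(e_{v-1}+e_v)\\
  &\le4KN_u\sum_{v=u}^t\beta^{(v-u)/q}e_v .
\end{align*}
With~\eqref{eq:step1}, this yields
\begin{equation}
  N_t^q\le4Kk\beta^u+16K\sum_{v=u}^t\beta^{(v-u)/q+t-v}\,N_uN_v^{q-1}.
  \label{eq:rec}
\end{equation}

\paragraph{Step 3: Solving the recursion.}
Fix $n$ and set
\[
  k=\lceil\sqrt{n\log n}\,\rceil,\qquad \omega=\beta\{32K(k+1)\}^{2/k}.
\]
Assume $n$ is large enough, in terms of $\beta$ and $K$, that $\omega\le1$.
Let $A=\max_{0\le s\le n}\omega^{-s}N_s^q$. For $k\le t\le n$ we have
$N_uN_v^{q-1}\le A\omega^{v-(v-u)/q}$. Each of the $k+1$ summands
in~\eqref{eq:rec} is therefore at most
\[
  A\omega^t(\beta/\omega)^{(v-u)/q+t-v}\le A\omega^t(\beta/\omega)^{k/2}
  =\frac{A\omega^t}{32K(k+1)} .
\]
Hence $\omega^{-t}N_t^q\le4Kk\omega^{-k}+A/2$. The same inequality holds for
$t<k$, since $N_t^q\le4$. It follows that $A\le8Kk\beta^{-k}$, and
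\[
  \E\norm{\bar h_n}\le N_n\le(A\omega^n)^{1/q}
  \le e^{-n/T_*}\cdot8Kk\,\beta^{-k}\{32K(k+1)\}^{2n/k}.
\]
The factor multiplying $e^{-n/T_*}$ is $\exp\{O(\sqrt{n\log n})\}$, with a
constant depending only on $\beta$ and $K$. In particular
$\E\norm{\bar h_n}\to0$. Lemma~\ref{lem:basic}(ii) now gives the claim, because
$\sum_{s\ge n}\E\norm{r_s}\le K\beta^n/(1-\beta)$ and $\beta^n\le e^{-n/T_*}$.
The remaining values of $n$ are absorbed into $C$, since the error never
exceeds $2$. \qed

\subsection{Proofs of Theorem~\ref{thm:profile}(i) and
Corollary~\ref{cor:profiles}}
\label{app:profile}

For $\lambda>0$ let $J_\lambda(y)=y/\max\{\lambda,\norm y\}$. This is the
projection of $y/\lambda$ onto the unit ball, so it is bounded by one and is
$1/\lambda$-Lipschitz. Also
$\ip y{J_\lambda(y)}=\min\{\norm y^2/\lambda,\norm y\}\ge\norm y-\lambda/4$.

\paragraph{Proof of Theorem~\ref{thm:profile}(i).}
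Put $\psi=J_\lambda(\bar h_t)$. By~\eqref{eq:dual} with $u=0$,
\[
  \E\norm{\bar h_t}-\frac\lambda4\le\E\ip{h_t}{\psi-\E\psi}
  =-\sum_{s<t}\E\ip{r_s}{\psi-\E\psi}.
\]
Let $g_s(a)$ be the expectation of $J_\lambda(\hat h-m_t)$, where $\hat h$ is
the state at time $t$ after a restart at time $s+1$ from $a$. The function
$g_s$ is bounded by one and has Lipschitz constant at most
$\rho^{t-1-s}/\lambda$. Since $\E\norm{h_{s+1}}\le D\le1$,
\begin{align*}
  \norm{g_s(a)-\E g_s(h_{s+1})}
  &\le\min\bigl\{2,\ \rho^{t-1-s}(\norm a+1)/\lambda\bigr\}\\
  &\le2\max\{1,\norm a\}\min\{1,\rho^{t-1-s}/\lambda\}.
\end{align*}
The inputs are independent, so $\E[\psi\given h_{s+1}]=g_s(h_{s+1})$, and
$r_s$ is a function of $h_{s+1}$. Consequently
\[
  |\E\ip{r_s}{\psi-\E\psi}|\le2d_s\min\{1,\rho^{t-1-s}/\lambda\}.
\]
Summing gives $\E\norm{\bar h_t}\le\lambda/4+2F_t(\lambda)$. Letting
$\lambda\downarrow\Lambda_t$ gives $\E\norm{\bar h_t}\le\frac94\Lambda_t$. For
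fixed $\lambda$ we have $F_t(\lambda)\to0$ by dominated convergence, so
$\Lambda_t\to0$. Now apply Lemma~\ref{lem:basic}(ii). \qed

\paragraph{Proof of Corollary~\ref{cor:profiles}.}
Put $G_n=\Gamma_n+\sum_{s<n}d_s\rho^{n-1-s}$. For integers $0\le j\le t$ we
have $F_t(\rho^j)+\Gamma_t=G_{t-j}$, and monotonicity of $F_t$ gives
$\Lambda_t\le\rho^j+F_t(\rho^j)$. For large $t$ we have
$\rho^t\le\Lambda_t\le1$, because $F_t(\rho^t)\ge d_0$ and $F_t(1)\le1$. The
integer $j$ with $\rho^{j+1}<\Lambda_t\le\rho^j$ then satisfies
$\rho^j+F_t(\rho^j)\le(1+1/\rho)\Lambda_t$. Hence
\[
  \Lambda_t+\Gamma_t\asymp\min_{0\le j\le t}\{\rho^j+G_{t-j}\}.
\]
In each case below, $G_n$ is comparable to a decreasing sequence with bounded
successive ratios. The minimum is then attained, up to constants, where the
two terms are comparable.

In (i) with $\alpha\ne\rho$ we have $G_n\asymp\beta^n$, and the terms balance
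at $j=tT(\rho)/T_*+O(1)$. With $\alpha=\rho$ we have $G_n\asymp(n+1)\rho^n$,
and they balance when $\rho^{2j}\asymp t\rho^t$.

In (ii) we have $G_n\asymp\Gamma_n\asymp(n+1)^{1-\eta}e^{-n^\eta}$, and the
terms balance at some $j\sim T(\rho)t^\eta$. The minimum is comparable to
$\Gamma_t\exp\{t^\eta-(t-j)^\eta\}$, and
$t^\eta-(t-j)^\eta\sim\eta T(\rho)t^{2\eta-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:stop}(i)}
\label{app:stop}

Assume $D<\infty$. Let $\Psi_\lambda(y)=\norm y^2/(2\lambda)$ for
$\norm y\le\lambda$, and $\Psi_\lambda(y)=\norm y-\lambda/2$ otherwise. This
function is convex, and its gradient is the $1/\lambda$-Lipschitz map
$J_\lambda$. The standard inequality for such functions
\citep[Theorem~2.1.5]{nesterov} reads
\begin{equation}
  \frac\lambda2\norm{J_\lambda(y)-J_\lambda(w)}^2
  \le\Psi_\lambda(y)-\Psi_\lambda(w)-\ip{J_\lambda(w)}{y-w}.
  \label{eq:coco}
\end{equation}
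Let $a_t(\lambda)$ minimise the coercive function
$a\mapsto\E\Psi_\lambda(h_t-a)$, and let $V_t(\lambda)$ be the minimum. Put
$Y_t(\lambda)=J_\lambda(h_t-a_t(\lambda))$. We omit the argument when it is
$\lambda$. Then
\begin{equation}
  \E Y_t=0,\qquad \lambda\,\E\norm{Y_t}^2\le2V_t\le2\E\norm{h_t}\le2D .
  \label{eq:apriori}
\end{equation}

\paragraph{Step 1: Drift controls truncated increments.}
Apply~\eqref{eq:coco} with $y=h_t-a_t$ and $w=h_{t+k}-a_t$. Using
$\E\Psi_\lambda(w)\ge V_{t+k}$ and~\eqref{eq:dual}, we obtain
\[
  \frac\lambda2\E\norm{Y_t-J_\lambda(h_{t+k}-a_t)}^2
  \le V_t-V_{t+k}+\sum_{s=t}^{t+k-1}\E\norm{r_s}.
\]
On summing over $t$, the differences $V_t-V_{t+k}$ telescope to at most $kD$.
Hence
\begin{equation}
  \lambda\sum_{t\ge1}\E\norm{Y_t-J_\lambda(h_{t+k}-a_t)}^2\le4kD .
  \label{eq:energy}
\end{equation}

\paragraph{Step 2: Comparing two scales.}
Let $\hat h$ be the state at time $t+2\ell$ after a restart at time $t+\ell$
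from $a_{t+\ell}(32\lambda)$. Put $W_t=J_\lambda(\hat h-a_t)$. Since
$\rho^\ell\le1/16$,
\[
  \norm{W_t-J_\lambda(h_{t+2\ell}-a_t)}
  \le\min\Bigl\{2,\frac{\norm{h_{t+\ell}-a_{t+\ell}(32\lambda)}}{16\lambda}\Bigr\}
  =2\norm{Y_{t+\ell}(32\lambda)} .
\]
The vector $W_t$ depends only on the inputs after time $t+\ell$.
Lemma~\ref{lem:ibr} with $q=2$ gives
$2\E\ip{Y_t}{W_t}\le4\phi(\ell)\E\norm{Y_t}^2+\E\norm{W_t}^2$. As
$\phi(\ell)\le1/8$, it follows that
\begin{align*}
  \tfrac12\E\norm{Y_t}^2&\le\E\norm{Y_t-W_t}^2\\
  &\le2\E\norm{Y_t-J_\lambda(h_{t+2\ell}-a_t)}^2
   +8\E\norm{Y_{t+\ell}(32\lambda)}^2 .
\end{align*}
Write $S_n(\lambda)=\lambda\sum_{t=1}^n\E\norm{Y_t(\lambda)}^2$. Summing and
using~\eqref{eq:energy} with $k=2\ell$ gives
\[
  S_n(\lambda)\le32\ell D+\tfrac12S_{n+\ell}(32\lambda).
\]
Iterate this $i$ times. By~\eqref{eq:apriori}, the remainder is at most
$2^{1-i}(n+i\ell)D$, which tends to zero. Therefore
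\begin{equation}
  \lambda\sum_{t\ge1}\E\norm{Y_t}^2\le64\ell D\qquad\text{for every }\lambda>0 .
  \label{eq:weak}
\end{equation}

\paragraph{Step 3: Counting large increments.}
Take $\lambda=8\sqrt\ell\,\delta$. Suppose $\norm{h_{t+1}-h_t}>\delta$ and
$\norm{Y_t}\le1/2$. If $\norm{h_{t+1}-a_t}\le\lambda$, then
$\norm{Y_t-J_\lambda(h_{t+1}-a_t)}$ equals $\norm{h_{t+1}-h_t}/\lambda$.
Otherwise it is at least $1/2$. In both cases it is at least $\delta/\lambda$.
Markov's inequality, \eqref{eq:weak}, and~\eqref{eq:energy} with $k=1$ now give
\[
  \E\mathcal N_\delta\le4\cdot\frac{64\ell D}\lambda
  +\frac{\lambda^2}{\delta^2}\cdot\frac{4D}\lambda
  =\frac{64\sqrt\ell\,D}\delta .
\]
For independent inputs take
$\ell=\lceil T(\rho)\log16\rceil\le4/(1-\rho)$. \qed

\end{document}
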